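# Stochastic normalization without martingales: sharp bounds for linear processes under convex variance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be a random vector of $\mathbb R^D$ whose linear functionals all satisfy a sub-Gaussian exponential inequality with a random covariance. If this covariance lies in a given compact convex set, then for every norm the expected norm of $Y$ is at most $4D^{1/4}$ times the best bound for conditionally Gaussian martingales under the same constraint. The order $D^{1/4}$ is attained. For symmetric $d\times d$ matrices with matrix variance at most one, the optimal bound on the operator norm has order $d^{1/4}$, whereas the matrix Freedman inequality gives $\sqrt{\log d}$. The dimension-free martingale inequality of 2-smooth Banach spaces extends to such vectors only in spaces isomorphic to a Hilbert space.

**Keywords** self-normalized processes · comparison theorem · matrix Freedman inequality · method of mixtures · stochastic localization

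## 1 Introduction

We start from Talagrand's comparison theorem [3]. Write $V[\lambda]=\lambda^\top V\lambda$ for a positive semidefinite matrix $V$, and let $Y$ be a random vector of $\mathbb R^D$ such that

$$\forall\lambda\in\mathbb R^D,\qquad \mathbb E\exp\Big(\langle\lambda,Y\rangle-\tfrac12V[\lambda]\Big)\le1. \tag{1}$$

If $V$ is deterministic and $g$ is a standard Gaussian vector, then for every norm,

$$\mathbb E\|Y\|\le C\,\mathbb E\|V^{1/2}g\|, \tag{2}$$

with a numerical constant $C$. Thus, to bound the norm of a Gaussian vector, one may forget everything about it except (1).

When $V$ is random, (1) is the *canonical assumption* of de la Peña, Klass and Lai [4]. Its model case is a martingale with conditionally Gaussian increments, $V$ being the sum of their conditional covariances. Together with its time-uniform version, it is the probabilistic input of the method of mixtures [4, 5] and of more recent covering and variational arguments [6, 7].

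Aubert and Lehéricy [1], extending Baraud [2], developed chaining from random Bernstein bounds on increments. Apply their theorem to $t\mapsto\langle t,Y\rangle$ on the unit ball $T$ of the dual norm, and suppose that $V[t]\le v^2$ on $T$. For $0<\sigma\le v$, with probability at least $1-C\log(ev/\sigma)e^{-x}$, it gives

$$\sup_{t\in T}\frac{\langle t,Y\rangle}{V[t]+\sigma^2}\le\frac C\sigma\sqrt{x+D\log(ev/\sigma)}. \tag{3}$$

Martingales often obey much better bounds. Let $N=\sum_ig_ix_i$, with independent standard Gaussian $g_i$ and predictable $x_i$. If the $x_i$ are symmetric $d\times d$ matrices and $\|\sum_ix_i^2\|_{\rm op}\le1$, the Gaussian form of the matrix Freedman inequality gives $\mathbb E\|N\|_{\rm op}\le C\sqrt{\log(2d)}$ [8, 9]; see [10] for recent refinements. If they lie in a 2-smooth Banach space and $\sum_i\|x_i\|^2\le1$, then $\mathbb E\|N\|$ is bounded in terms of the smoothness constant alone [11]. The proofs use the filtration. An analogue of (2) for random $V$, with martingales in place of Gaussian vectors, would derive all such inequalities from (1).

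This paper shows that there is no such analogue with a numerical constant, and finds what replaces it.

- When $V$ is confined to a compact convex set, (1) implies the martingale bound up to a factor $4D^{1/4}$, and this order is optimal (Theorems 1 and 2). The upper bound comes from a strengthening of (3).
- Under the variance condition of the matrix Freedman inequality, the best consequence of (1) has order exactly $d^{1/4}$ (Theorem 4). Covering the sphere, or passing to the Frobenius norm, gives $\sqrt d$. The lower bound applies to every argument that uses only (1), including chaining and mixtures.
- The inequality of 2-smooth spaces follows from (1) if and only if the space is isomorphic to a Hilbert space (Corollary 7). For Schatten norms of index $p\ge2$ we find the exact order of the loss (Theorem 8).

The upper bounds concern linear processes and have no Bernstein term. Proposition 3 shows that Theorem 1 fails for nonlinear processes. The lower bounds apply to the framework of [1], whose hypothesis follows from (1) with $R_2(s,t)=V[s-t]^{1/2}$ and $R_\infty=0$. For nonconvex constraints we do not determine the largest loss: we show that its order lies between $D^{1/4}$ and $D^{1/3}$ (Proposition 9).

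Several ideas come from other work. The entropy inequality with Gaussian perturbations is the PAC-Bayesian technique, as used in [12, 7]. Lemma 11 builds on Eldan's stochastic localization [13], in the information-theoretic form of [14]; we steer it by the conditional expectation of $V$. Gaussian suprema are related to Bayesian estimation error in [15]. The matrix results were suggested by the gap between classical and quantum communication. The upper bound follows the idea of Raz's protocol [16], and the lower bound uses hypercontractivity, as [17] does. The duality in Theorem 6 is the one behind the Hilbert factorization criterion of [18].

## 2 Main results

The letters $c,C$ denote positive numerical constants, and $a\asymp b$ means $cb\le a\le Cb$. We write $|\cdot|$ for the Euclidean norm.

A pair $(Y,V)$ satisfying (1), with $V$ random and positive semidefinite, is called *canonical*. Then $(bY,b^2V)$ is canonical for every real $b$.

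A *Gaussian martingale* is a finite sum $N=\sum_iA_i^{1/2}g_i$ with the following structure. For some filtration $(\mathcal F_i)$, the matrix $A_i$ is positive semidefinite and $\mathcal F_{i-1}$-measurable, and $g_i$ is an $\mathcal F_i$-measurable standard Gaussian vector independent of $\mathcal F_{i-1}$. Its *bracket* is $\sum_iA_i$. Successive conditioning shows that $N$ and its bracket form a canonical pair.

Fix a norm $\|\cdot\|$ on $\mathbb R^D$, with dual unit ball $T$, and a compact set $\mathcal V$ of positive semidefinite matrices containing a nonzero element. Define

$$\begin{aligned}
v^2&=\max\{V[t]:\ t\in T,\ V\in\mathcal V\},\\
M&=\sup\{\mathbb E\|N\|:\ N\text{ is a Gaussian martingale with bracket in }\mathcal V\text{ a.s.}\},\\
K&=\sup\{\mathbb E\|Y\|:\ (Y,V)\text{ is canonical and }V\in\mathcal V\text{ a.s.}\}.
\end{aligned}$$

Gaussian vectors are one-step martingales, so $\sqrt{2/\pi}\,v\le M\le K$. The main theorem converts any bound on $M$ into an inequality for all canonical pairs.

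**Theorem 1.** *Assume that $\mathcal V$ is convex. For every canonical pair, $\sigma>0$ and $x\ge0$,*

$$\mathbb P\left(\sup_{t\in T}\frac{\langle t,Y\rangle}{V[t]+\sigma^2}>\frac1\sigma\sqrt{2x+3D\log\Big(1+\frac M{\sigma\sqrt D}\Big)}\ \text{ and }\ V\in\mathcal V\right)\le e^{-x}. \tag{4}$$

*Moreover,*

$$K\le3\sqrt{M\,v\sqrt D}\le4D^{1/4}M. \tag{5}$$

**Comments.**

- The middle term of (5) is, up to the factor 3, the geometric mean of the martingale bound $M$ and the order $v\sqrt D$ given by (3).
- Since $M\le K$, (5) gives $M\le9v\sqrt D$. So (4) always recovers (3), without the logarithmic factor in the probability.
- When $M$ and $\sigma$ have the same order, the dimension term in (4) has order $\sqrt D$ instead of $D$.

The geometric mean is optimal throughout the possible range of $M/v$.

**Theorem 2.** *For every $D\ge1$ and $m\in[1,\sqrt D]$, there are a norm on $\mathbb R^D$ and a compact convex set $\mathcal V$ such that*

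$$1\le v\le\sqrt2,\qquad M\le Cm,\qquad K\ge c\sqrt{m\sqrt D}.$$

*In particular, the largest value of $K/M$ over all norms and compact convex constraints in dimension $D$ has order $D^{1/4}$.*

For the Euclidean norm and $\mathcal V=\{V\succeq0:\operatorname{tr}V\le1\}$, we have $v=1$ and $M\le1$. Even then, the order $\sqrt D$ of [1] cannot be improved for nonlinear processes.

**Proposition 3.** *Let $T$ be the Euclidean unit ball, with $D$ large enough. There are a process $(Y_t)_{t\in T}$ with $Y_0=0$ and a random $V\succeq0$ of trace one such that*

$$\mathbb E\exp\Big(\lambda(Y_s-Y_t)-\tfrac12\lambda^2V[s-t]\Big)\le1\qquad(s,t\in T,\ \lambda\in\mathbb R),$$

*and $\sup_{t\in T}Y_t\ge\sqrt D/12$ with probability $1/2$.*

We next consider the space $\mathrm{Sym}_d$ of real symmetric matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. A covariance on this space can be written $V[\lambda]=\sum_i\langle\lambda,A_i\rangle^2$. Its *matrix variance* is $S(V)=\sum_iA_i^2$. This does not depend on the representation, since it equals $\mathbb EG^2$ for a centered Gaussian matrix $G$ with covariance $V$.

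**Theorem 4.** *Let $d\ge2$ and $1\le r\le d$. For every canonical pair in $\mathrm{Sym}_d$ and $x\ge0$,*

$$\mathbb P\Big(\|Y\|_{\rm op}>6\sqrt{\sqrt r+x},\quad\|S(V)\|_{\rm op}\le1,\quad\operatorname{tr}S(V)\le r\Big)\le e^{-x}.$$

*Conversely, there is a canonical pair for which, almost surely,*

$$\|S(V)\|_{\rm op}\le1,\qquad\operatorname{tr}S(V)\le r,\qquad\|Y\|_{\rm op}\ge r^{1/4}/23.$$

For $r=d$ the trace condition is redundant. The bound $C\sqrt{\log(2d)}$ holds for Gaussian martingales, and by (2) it holds for canonical pairs with deterministic $V$. For general canonical pairs the right order is $d^{1/4}$.

The method of mixtures excludes the pairs $(y,V)$ at which an average of the exponentials in (1) is large. Theorem 4 limits what it can exclude.

**Corollary 5.** *Let $d\ge2$. For every probability measure $\mu$ on $\mathrm{Sym}_d$, there are $y$ and $V$ with $\|S(V)\|_{\rm op}\le1$, $\|y\|_{\rm op}\ge d^{1/4}/23$ and*

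$$\int\exp\Big(\langle\lambda,y\rangle-\tfrac12V[\lambda]\Big)\,d\mu(\lambda)\le1.$$

*Proof.* Evaluate the integral at the pair of Theorem 4 with $r=d$. By Fubini's theorem its expectation is at most 1. □

We now determine when (1) gives a dimension-free bound. One way to obtain such a bound is to dominate the norm by a Euclidean norm. The best constant reached in this way is $H$, where

$$H^2=\inf\Big\{\max_{V\in\mathcal V}\operatorname{tr}(BV):\ B\succeq0,\ \|y\|^2\le B[y]\text{ for all }y\Big\}.$$

**Theorem 6.** *Assume that $\mathcal V$ is convex and contains $yy^\top$ whenever $\|y\|\le1$. Then*

$$\sqrt{\tfrac12\log(1+H^2)}\le K\le H.$$

So, for such constraints, $K$ stays bounded along a family of problems exactly when $H$ does. The smallest set allowed in Theorem 6 is

$$\mathcal V_0=\operatorname{conv}\{yy^\top:\|y\|\le1\}=\Big\{\sum_ix_ix_i^\top:\ \sum_i\|x_i\|^2\le1\Big\}.$$

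This is the constraint of the martingale inequality in 2-smooth spaces.

**Corollary 7.** *A real Banach space is isomorphic to a Hilbert space if and only if the constants $K$ of its finite-dimensional subspaces, each taken with its set $\mathcal V_0$, are uniformly bounded.*

*Proof.* For $\mathcal V_0$, the constant $H$ is the Banach–Mazur distance of the subspace to Euclidean space. These distances are uniformly bounded if and only if the space is isomorphic to a Hilbert space [19]. Apply Theorem 6. □

The spaces $L_p$ and the Schatten classes are 2-smooth for $2\le p<\infty$ [20]. When $p>2$, their martingale inequality therefore does not extend to canonical pairs. For Schatten classes the loss is polynomial.

**Theorem 8.** *Let $d\ge2$ and $2\le p<\infty$. For the Schatten $p$-norm on $\mathrm{Sym}_d$ and the constraint $\mathcal V_0$,*

$$K\asymp d^{\frac{p-2}{4(p-1)}}.$$

The last result needs no convexity. Write $w(V)=\mathbb E_g\|V^{1/2}g\|$, the expectation being over $g$ only.

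**Proposition 9.** *For every norm, canonical pair, $\beta>0$ and $x\ge0$, with probability at least $1-e^{-x}$,*

$$\forall t\in T,\qquad\langle t,Y\rangle\le\beta+\sqrt{2V[t]\big(x+2+CD\,w(V)/\beta\big)}.$$

*Consequently $K\le CD^{1/3}M$ for every compact $\mathcal V$.*

## 3 Proofs

We first prove the upper bounds. For Theorems 1, 4 and 8, we apply (1) to a random $\lambda$ that points on average toward the maximizer and carries little information about $(Y,V)$. We then prove the lower bounds on $K$ from a common construction.

### 3.1 Upper bounds

Call a pair *$x$-canonical* if it satisfies (1) with $e^x$ on the right. A canonical pair conditioned on an event of probability at least $e^{-x}$ is $x$-canonical. If $V$ is bounded, the vector $Y$ of an $x$-canonical pair has all exponential moments.

Write $\omega=(Y,V)$, and let $\mathcal I$ denote mutual information. Auxiliary variables are defined on an extension of the probability space, and maximizers are chosen measurably. We use the standard fact that $\mathcal I(\omega;\xi)$ is at most the mean Kullback–Leibler divergence of the law of $\xi$ given $\omega$ from any fixed law.

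**Lemma 10.** *Let $(Y,V)$ be $x$-canonical with $V$ bounded, and let $\lambda$ be a square-integrable random vector. Then*

$$\mathbb E\langle\lambda,Y\rangle\le\tfrac12\mathbb EV[\lambda]+\mathcal I(\omega;\lambda)+x.$$

*Proof.* Under the product of the laws of $\omega$ and $\lambda$, the variable $\exp(\langle\lambda,Y\rangle-V[\lambda]/2)$ has mean at most $e^x$. Apply the Donsker–Varadhan inequality to the joint law and this product. □

The next lemma is where martingales and convexity enter.

**Lemma 11.** *Let $\mathcal V$ be convex, let $V\in\mathcal V$ almost surely, and let $t\in T$ be a measurable function of $\omega$. For all $\rho,\delta>0$ there is a random element $Z$ such that, with $\Sigma=\operatorname{Cov}(t\mid Z)$,*

$$\mathcal I(\omega;Z)\le\frac{\rho M}2,\qquad\mathbb E\operatorname{tr}(V\Sigma)\le\frac M\rho+\delta.$$

*Proof.* Let $W$ be a standard Brownian motion in $\mathbb R^D$, independent of $\omega$. Fix $n$ and put $s_i=i/n$. We construct a process $(U_s)_{0\le s\le1}$, with natural filtration $(\mathcal G_s)$, one interval at a time. Set $U_0=0$ and

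$$\Gamma_i=\mathbb E[V\mid\mathcal G_{s_i}],\qquad U_s=U_{s_i}+\rho(s-s_i)\Gamma_i^{1/2}t+W_s-W_{s_i}\quad(s_i<s\le s_{i+1}).$$

Write $\Gamma(s)=\Gamma_i$ on this interval, and put

$$\bar t_s=\mathbb E[t\mid\mathcal G_s],\qquad\Theta=\int_0^1\mathbb E\,\Gamma(s)[t-\bar t_s]\,ds.$$

The drift of $U$ is the bounded process $\varphi_s=\rho\Gamma(s)^{1/2}t$. Its conditional mean given $\mathcal G_s$ is $\hat\varphi_s=\rho\Gamma(s)^{1/2}\bar t_s$.

*Bound on $\Theta$.* By the innovation theorem [21, Chapter 7], $B_s=U_s-\int_0^s\hat\varphi_u\,du$ is a $(\mathcal G_s)$-Brownian motion. Hence

$$N=\sum_{i=0}^{n-1}\Gamma_i^{1/2}(B_{s_{i+1}}-B_{s_i})$$

is a Gaussian martingale with bracket $n^{-1}\sum_i\Gamma_i$. This bracket lies in $\mathcal V$, because $\mathcal V$ is compact and convex. Therefore $\mathbb E\langle t,N\rangle\le M$. On the other hand,

$$\langle t,N\rangle=\int_0^1t^\top\Gamma(s)^{1/2}\,dW_s+\rho\int_0^1t^\top\Gamma(s)(t-\bar t_s)\,ds.$$

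The first integral is centered, since its integrand is a bounded function of $\omega$ and the past of $W$. Also $\mathbb E[\bar t_s^\top\Gamma(s)(t-\bar t_s)]=0$. So $\mathbb E\langle t,N\rangle=\rho\Theta$, and $\Theta\le M/\rho$.

*Bound on the information.* We use the formula for a Gaussian channel with feedback [22], and recall its proof. By Girsanov's theorem, the law of $U$ given $\omega$ has density $\exp(\int\varphi\cdot dU-\frac12\int|\varphi|^2ds)$ with respect to Wiener measure. The unconditional law has the same density with $\hat\varphi$ in place of $\varphi$ [21, Chapter 7]. The logarithm of their ratio is

$$\int_0^1(\varphi_s-\hat\varphi_s)\cdot dW_s+\frac12\int_0^1|\varphi_s-\hat\varphi_s|^2\,ds.$$

Taking expectations gives $\mathcal I(\omega;U)=\rho^2\Theta/2\le\rho M/2$.

*Choice of a time.* Let $b$ bound the eigenvalues of the matrices in $\mathcal V$. For $s\in(s_i,s_{i+1}]$, orthogonality of martingale increments gives

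$$\mathbb E\,\Gamma_i[t-\bar t_{s_i}]\le\mathbb E\,\Gamma_i[t-\bar t_s]+b\,\mathbb E|\bar t_{s_{i+1}}-\bar t_{s_i}|^2.$$

Integrating in $s$ and summing over $i$,

$$\frac1n\sum_{i=0}^{n-1}\mathbb E\,\Gamma_i[t-\bar t_{s_i}]\le\frac M\rho+\frac{b\,\mathbb E|t|^2}n.$$

For $n$ large, some term of this average is at most $M/\rho+\delta$. For that index $i$, let $Z=(U_s)_{s\le s_i}$. Then $\mathcal I(\omega;Z)\le\mathcal I(\omega;U)$, and

$$\mathbb E\operatorname{tr}(V\Sigma)=\mathbb E\operatorname{tr}(\Gamma_i\Sigma)=\mathbb E\,\Gamma_i[t-\bar t_{s_i}].\qquad\square$$

*Proof of Theorem 1.* Put

$$u=\frac M{\sigma\sqrt D},\qquad L=2x+3D\log(1+u),\qquad\alpha=\frac{\sqrt L}\sigma.$$

We claim that every $x$-canonical pair with $V\in\mathcal V$ almost surely satisfies

$$\mathbb E\sup_{t\in T}\Big(\langle t,Y\rangle-\frac\alpha2V[t]\Big)\le\alpha\sigma^2. \tag{6}$$

Let $t=t(\omega)$ attain the supremum. Apply Lemma 11 with $\rho=D\log(1+u)/M$. Let $g$ be a standard Gaussian vector independent of $(\omega,Z)$, and set

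$$\eta^2=\frac{\sigma^2\rho}M,\qquad\lambda=\alpha\big(t+\eta\,\Sigma^{1/2}g\big).$$

Then

$$\mathbb E\langle\lambda,Y\rangle=\alpha\,\mathbb E\langle t,Y\rangle,\qquad\mathbb EV[\lambda]\le\alpha^2\big(\mathbb EV[t]+\sigma^2+\eta^2\delta\big).$$

Given $Z$, the vector $t-\mathbb E[t\mid Z]$ lies in the range of $\Sigma$. The divergence of $\mathcal N(t,\eta^2\Sigma)$ from $\mathcal N(\mathbb E[t\mid Z],(1+\eta^2)\Sigma)$ has conditional mean $\frac12\operatorname{rank}(\Sigma)\log(1+\eta^{-2})$. Moreover,

$$\eta^{-2}=\frac{u^2}{\log(1+u)}\le u(1+u).$$

The chain rule therefore yields

$$\mathcal I(\omega;\lambda)\le\mathcal I(\omega;Z)+\mathcal I(\omega;\lambda\mid Z)\le\frac D2\log(1+u)+\frac D2\log(1+u+u^2)\le\frac{3D}2\log(1+u).$$

Insert these estimates in Lemma 10 and let $\delta\to0$. We obtain

$$\alpha\,\mathbb E\Big(\langle t,Y\rangle-\frac\alpha2V[t]\Big)\le\frac{\alpha^2\sigma^2}2+\frac L2=\alpha^2\sigma^2,$$

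which is (6).

On the event in (4), the supremum in (6) is strictly larger than $\alpha\sigma^2$. If that event had probability above $e^{-x}$, conditioning on it would contradict (6). This proves (4).

Finally, (6) with $x=0$ and $\sigma=v$ gives

$$\mathbb E\|Y\|\le\tfrac32\alpha v^2\le\tfrac32\sqrt{3Mv\sqrt D}.$$

Together with $v\le\sqrt{\pi/2}\,M$, this proves (5). □

*Proof of the upper bounds in Theorems 4 and 8.* Let $t$ be a positive semidefinite $d\times d$ matrix, let $k\ge1$, and let $\xi\sim\mathcal N(0,\mathrm{Id}+kt)$ in $\mathbb R^d$. The matrix $\xi\xi^\top-\mathrm{Id}$ has mean $kt$, and for $A\in\mathrm{Sym}_d$,

$$\mathbb E\langle A,\xi\xi^\top-\mathrm{Id}\rangle^2=k^2\langle A,t\rangle^2+2\operatorname{tr}(A^2)+4k\operatorname{tr}(A^2t)+2k^2\operatorname{tr}(AtAt). \tag{7}$$

Let $t_j$ be the eigenvalues of $t$. For $q\in[1,2]$ and $z\ge0$ we have $z-\log(1+z)\le\min(z,z^2)\le z^q$. So the divergence of the law of $\xi$ from $\mathcal N(0,\mathrm{Id})$ is

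$$\frac12\sum_j\big(kt_j-\log(1+kt_j)\big)\le\frac12k^q\|t\|_q^q. \tag{8}$$

*Theorem 4.* Let $(Y,V)$ be $x$-canonical, with $\|S(V)\|_{\rm op}\le1$ and $\operatorname{tr}S(V)\le r$. Choose a rank-one orthogonal projection $t$ and a sign $\epsilon$ such that $\epsilon\langle t,Y\rangle=\|Y\|_{\rm op}$. Take $k=\sqrt r+x$, draw $\xi$ as above given $\omega$, and put $\lambda=\alpha\epsilon(\xi\xi^\top-\mathrm{Id})$ with $\alpha>0$.

Summing (7) over a representation of $V$ gives

$$\mathbb EV[\lambda]\le\alpha^2(3k^2+4k+2r)\le9\alpha^2k^2.$$

By (8) with $q=1$, we have $\mathcal I(\omega;\lambda)+x\le k/2+\log2+x\le3k/2$. Lemma 10 now gives

$$\mathbb E\|Y\|_{\rm op}\le\inf_{\alpha>0}\Big(\frac{9\alpha k}2+\frac3{2\alpha}\Big)=\sqrt{27k}\le6\sqrt k.$$

The tail bound follows by conditioning, as in Theorem 1.

*Theorem 8.* Let $q=p/(p-1)$, $r=d^{1-2/p}$ and $k=\sqrt r$. Let $(Y,V)$ be canonical with $V\in\mathcal V_0$, and let $t=t(\omega)\succeq0$ satisfy $\|t\|_q\le1$.

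If $\|A\|_p\le1$, Hölder's inequality gives $\|At\|_1\le1$ and $\operatorname{tr}(A^2)\le r$. Hence (7) is at most $3k^2+4k+2r\le9k^2$. For $\lambda=\alpha(\xi\xi^\top-\mathrm{Id})$, it follows that $\mathbb EV[\lambda]\le9\alpha^2k^2$. By Lemma 10 and (8),

$$\mathbb E\langle t,Y\rangle\le\inf_{\alpha>0}\Big(\frac{9\alpha k}2+\frac{k^q}{2\alpha k}\Big)=3r^{q/4}.$$

The same holds for $-Y$. Splitting a norming functional of $Y$ into its positive and negative parts gives $K\le6r^{q/4}$. Finally, $r^{q/4}=d^{(p-2)/(4(p-1))}$. □

*Proof of Proposition 9.* Let $\|\cdot\|_*$ be the dual norm. Let $\zeta,\zeta'$ be independent, with density proportional to $e^{-\beta\|\cdot\|_*}$. The density $f$ of $\zeta-\zeta'$ is even and satisfies $f(u+z)\ge e^{-\beta\|u\|_*}f(z)$.

Fix $V\neq0$ and $\rho>0$. Since $\mathbb E\|\zeta\|_*=D/\beta$, the vector $\zeta$ lies in $(2D/\beta)T$ with probability at least $1/2$. By Sudakov's inequality [23], this set can be partitioned into

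$$J\le\exp\big(C(Dw(V)/(\beta\rho))^2\big)$$

cells of diameter at most $2\rho$ for the seminorm $V[\cdot]^{1/2}$. The vectors $\zeta,\zeta'$ fall in the same cell with probability at least $1/(4J)$. Choosing $\rho^2=Dw(V)/\beta$ gives

$$\int e^{-V[z]/2}f(z)\,dz\ge\frac{e^{-2\rho^2}}{4J}\ge e^{-2-CDw(V)/\beta}.$$

The resulting lower bound also holds for $V=0$.

Let $\Lambda=\int e^{\langle\lambda,Y\rangle-V[\lambda]/2}f(\lambda)\,d\lambda$. By (1) and Markov's inequality, $\Lambda\le e^x$ with probability at least $1-e^{-x}$. Substitute $\lambda=u+z$ and average over $z$ and $-z$. This gives, for all $u$ simultaneously,

$$\log\Lambda\ge\langle u,Y\rangle-\tfrac12V[u]-\beta\|u\|_*-2-CDw(V)/\beta.$$

Taking $u=\alpha t$ and optimizing over $\alpha>0$ proves the first assertion. For the second, note that $w(V)\le M$ on $\mathcal V$, take $\beta=D^{1/3}M$, and integrate the tail. □

### 3.2 Lower bounds

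For $a>0$, define

$$\psi_a(z)=\cosh(az)\,e^{-z^2/2}=\tfrac12e^{a^2/2}\big(e^{-(z-a)^2/2}+e^{-(z+a)^2/2}\big).$$

**Lemma 12.** *The functions $\psi_a$ and $|\psi_a''|$ are bounded by $e^{a^2/2}$, and*

$$0\le\psi_a(z)-e^{-z^2/2}\le\tfrac12(e^{a^2}-1)z^2. \tag{9}$$

*Let $X$ be a random vector, $\epsilon$ an independent uniform sign, and $\Gamma\succeq0$ a deterministic matrix. If*

$$\forall\lambda,\qquad\mathbb E\,\psi_a(\langle\lambda,X\rangle)\le e^{\Gamma[\lambda]/2}, \tag{10}$$

*then $(a\epsilon X,\ XX^\top+\Gamma)$ is canonical.*

*Proof.* The first two bounds follow from the second expression for $\psi_a$. For (9), expand $\cosh$ and use $z^{2k-2}e^{-z^2/2}\le2^{k-1}(k-1)!$ and $(2k)!\ge2^k(k!)^2$:

$$\sum_{k\ge1}\frac{a^{2k}z^{2k}}{(2k)!}e^{-z^2/2}\le z^2\sum_{k\ge1}\frac{a^{2k}}{2k\cdot k!}\le\tfrac12(e^{a^2}-1)z^2.$$

After averaging over $\epsilon$, condition (1) for the stated pair is exactly (10). □

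Since $\psi_a$ is bounded, (10) holds automatically when $\Gamma[\lambda]\ge a^2$. The random rank-one term in the covariance thus removes the need for sub-Gaussian behavior at large $\lambda$.

*Proof of Theorem 6.* Let $(Y,V)$ be canonical with $V\in\mathcal V$. Expanding (1) to second order at $\lambda=0$ gives $\mathbb EYY^\top\preceq\mathbb EV$. For every $B$ in the definition of $H$, it follows that

$$\mathbb E\|Y\|^2\le\mathbb EB[Y]\le\mathbb E\operatorname{tr}(BV).$$

Hence $K\le H$.

For the lower bound, let $\mathcal C=\operatorname{conv}\{yy^\top:\|y\|=1\}$. We claim that $H^2Q\preceq\Gamma$ for some $Q\in\mathcal C$ and $\Gamma\in\mathcal V$. Otherwise the compact convex set $\mathcal V-H^2\mathcal C$ is disjoint from the positive semidefinite cone. Strict separation then gives $B\succeq0$ such that

$$0\le\max_{V\in\mathcal V}\operatorname{tr}(BV)<H^2\min_{\|y\|=1}B[y].$$

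Dividing $B$ by this positive minimum contradicts the definition of $H$.

Let $X$ satisfy $\|X\|=1$ and $\mathbb EXX^\top=Q$, and let $a^2=\log(1+H^2)$. By (9),

$$\mathbb E\,\psi_a(\langle\lambda,X\rangle)\le1+\tfrac12H^2Q[\lambda]\le e^{\Gamma[\lambda]/2}.$$

So $\big(a\epsilon X/\sqrt2,\ (XX^\top+\Gamma)/2\big)$ is canonical. Its covariance lies in $\mathcal V$ by convexity, and its vector has norm $a/\sqrt2$. □

*Proof of Theorem 2.* For $D$ below any fixed bound, the Euclidean norm and $\mathcal V=\{\mathrm{Id}\}$ suffice, after adjusting $c$ and $C$. So assume that $D$ is large. Put

$$\ell=m\sqrt D,\qquad\kappa=\ell/D\le1,\qquad J=\lceil e^\ell\rceil,\qquad a^2=\ell/2.$$

*Choice of the norm and constraint.* Let $P$ be the uniform law on $\{\pm D^{-1/2}\}^D$. Draw $y_1,\dots,y_J$ independently from $P$, and let $P_J$ be their empirical measure. By Hoeffding's inequality, with probability at least $1-J^2e^{-3\ell}$,

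$$\langle y_i,y_j\rangle^2\le6\kappa\qquad\text{for all }i\ne j. \tag{11}$$

Half-spaces have VC dimension $D+1$, so the expected supremum of $|P_J-P|$ over them is at most $C\sqrt{D/J}$ [23, Section 8.3]. We may therefore fix points that satisfy (11) and

$$\Delta:=\sup_{\lambda\in\mathbb R^D,\ z\ge0}\big|(P_J-P)\{y:|\langle\lambda,y\rangle|>z\}\big|\le C\sqrt{D/J}.$$

These points span $\mathbb R^D$, because $P\{y:\langle\lambda,y\rangle\ne0\}\ge1/2>\Delta$ for $\lambda\neq0$. Define

$$\|y\|=\max_j|\langle y_j,y\rangle|,\qquad\mathcal V=\kappa\,\mathrm{Id}+\operatorname{conv}\{y_jy_j^\top:j\le J\}.$$

Then $\|y_j\|=1$ for every $j$, and $v^2=1+\kappa$.

*Lower bound on $K$.* Let $X$ have law $P_J$. The function $\psi_a$ is even, and $|\psi_a'(z)|\le e^{a^2/2}|z|$ by Lemma 12. Also $|\langle\lambda,y\rangle|\le|\lambda|$ on the support of $P$. Integrating over level sets gives

$$\mathbb E\,\psi_a(\langle\lambda,X\rangle)\le\int\psi_a(\langle\lambda,y\rangle)\,dP(y)+\Delta\int_0^{|\lambda|}|\psi_a'(z)|\,dz\le e^{a^2|\lambda|^2/(2D)}+\tfrac12\Delta e^{a^2/2}|\lambda|^2.$$

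Since $\ell\ge\sqrt D$, we have $\Delta e^{a^2/2}\le C\sqrt D\,e^{-\ell/4}\le\kappa/2$ for large $D$. With $h=\kappa|\lambda|^2/4$, the right side is then at most $e^h+h\le e^{2h}$. This is (10) with $\Gamma=\kappa\,\mathrm{Id}$. Hence $K\ge a=(m\sqrt D/2)^{1/2}$.

*Upper bound on $M$.* Every $V\in\mathcal V$ has the form $\kappa\,\mathrm{Id}+\sum_j\pi_jy_jy_j^\top$ for a probability vector $\pi$. By (11), $V[y_j]\le\pi_j+7\kappa$. So $V[y_j]>14\kappa$ implies $V[y_j]\le2\pi_j$, and

$$\sum_jV[y_j]\,\mathbf 1\{V[y_j]>14\kappa\}\le2. \tag{12}$$

Let $N=\sum_iA_i^{1/2}g_i$ be a Gaussian martingale with bracket in $\mathcal V$. Write $\langle y_j,N\rangle=N_j'+N_j''$, where $N_j'$ collects the steps $i$ for which $\sum_{l\le i}A_l[y_j]\le14\kappa$. This selection is predictable.

The total conditional variance of $N_j'$ is at most $14\kappa$, so

$$\mathbb E\max_j|N_j'|\le\sqrt{28\kappa\log(2J)}\le Cm.$$

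By (12), $\mathbb E\sum_j(N_j'')^2\le2$. Therefore $\mathbb E\|N\|\le Cm+\sqrt2$.

The last assertion of the theorem follows by taking $m=1$ and using Theorem 1. □

*Proof of the lower bounds in Theorems 4 and 8.* Let $p\in[2,\infty]$, with conjugate exponent $q$, and let $n$ be an integer with $1\le n\le d/2$. Draw $u_1,\dots,u_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and put

$$X_0=\sum_{j=1}^n\Big(u_ju_j^\top-\frac{\mathrm{Id}}d\Big),\qquad X=\frac{X_0}{\max(\|X_0\|_p,\ n^{1/p})}.$$

The orthogonal projection $\Pi$ on the span of the $u_j$ satisfies $\langle X_0,\Pi\rangle\ge n-n^2/d\ge n/2$ and $\|\Pi\|_q\le n^{1/q}$. Hence $\|X_0\|_p\ge n^{1/p}/2$, and

$$\tfrac12\le\|X\|_p\le1.$$

Fix $\lambda\in\mathrm{Sym}_d$ and put $\tau^2=2\|\lambda\|_2^2/d^2$. The variable $\zeta=\langle\lambda,u_1u_1^\top-\mathrm{Id}/d\rangle$ is a centered Rademacher chaos of degree two, with variance at most $\tau^2$. Bonami's inequality [24, Theorem 9.21] gives $\mathbb E|\zeta|^l\le(l\tau)^l$ for $l\ge2$.

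Let $b=an^{-1/p}$ and $h=eb\tau$. If $h\le1/2$, then

$$\mathbb Ee^{\pm b\zeta}\le1+\sum_{l\ge2}h^l\le e^{2h^2},$$

and so

$$\mathbb E\,\psi_a(\langle\lambda,X\rangle)\le\mathbb E\cosh(b\langle\lambda,X_0\rangle)\le e^{2nh^2}.$$

If $h>1/2$, then $\psi_a\le e^{a^2/2}\le e^{2a^2h^2}$. In both cases, since $8e^2<64$,

$$\log\mathbb E\,\psi_a(\langle\lambda,X\rangle)\le\frac{64\,a^2\max(n,a^2)\,n^{-2/p}}{2d^2}\,\|\lambda\|_2^2.$$

By Lemma 12, the pair

$$Y=a\epsilon X,\qquad V[\lambda]=\langle\lambda,X\rangle^2+\frac r{d^2}\|\lambda\|_2^2$$

is therefore canonical whenever

$$64\,a^2\max(n,a^2)\,n^{-2/p}\le r. \tag{13}$$

*Theorem 4.* Take $p=\infty$, $n=1$ and $a=r^{1/4}/8$. Then (13) holds, $X=X_0$, and $\operatorname{tr}(X^2)\le1$. The squares of an orthonormal basis of $\mathrm{Sym}_d$ sum to $\frac{d+1}2\mathrm{Id}$, so

$$S(V)\preceq X^2+\frac rd\,\mathrm{Id}.$$

Thus $\|S(V)\|_{\rm op}\le2$ and $\operatorname{tr}S(V)\le2r$, while $\|Y\|_{\rm op}\ge r^{1/4}/16$. The pair $(Y/\sqrt2,V/2)$ has the required properties.

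*Theorem 8.* Take $r=d^{1-2/p}$, $n=\lfloor r^{q/2}\rfloor$ and $a^2=n/64$. Since $1\le r^{q/2}\le\sqrt d$, we have $1\le n\le d/2$. The left side of (13) equals $n^{2/q}\le r$.

Let $G$ be a standard Gaussian element of $\mathrm{Sym}_d$. Then $\|\lambda\|_2^2=\mathbb E\langle\lambda,G\rangle^2$. The usual bound $\mathbb E\|G\|_{\rm op}^2\le Cd$ [23] gives

$$\frac r{d^2}\,\mathbb E\|G\|_p^2\le C.$$

So the second term of $V$ belongs to $C\mathcal V_0$, and $V\in(1+C)\mathcal V_0$. Rescaling the pair yields $K\ge ca$, and $a\asymp r^{q/4}$. □

*Proof of Proposition 3.* Let $X$ be uniform on $\{\pm D^{-1/2}\}^D$, let $\epsilon$ be an independent uniform sign, and put

$$a^2=D/32,\qquad V=XX^\top,\qquad Y_t=a\epsilon\big(\langle t,X\rangle-\tfrac12\big)_+.$$

When $\epsilon=1$, the supremum of the process is $a/2\ge\sqrt D/12$.

Fix $s,t\in T$ and $\lambda\in\mathbb R$. Put $z=\lambda\langle s-t,X\rangle$, $\xi=\min(z^2,1)$ and $\theta=\min(\mathbb Ez^2,1)$. Let $A$ be the event that $\langle s,X\rangle$ or $\langle t,X\rangle$ exceeds $1/2$. Then $\mathbb P(A)\le2e^{-D/8}$ and $|\lambda(Y_s-Y_t)|\le a|z|\mathbf 1_A$. By Lemma 12, the expectation in the statement is at most

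$$\mathbb Ee^{-z^2/2}+\mathbb E\big[\mathbf 1_A\big(\psi_a(z)-e^{-z^2/2}\big)\big]\le1-\tfrac13\mathbb E\xi+e^{a^2}\,\mathbb E[\xi\mathbf 1_A].$$

Since $\mathbb Ez^4\le3(\mathbb Ez^2)^2$, we have $\mathbb E\xi^2\le3\theta^2$, and the Paley–Zygmund inequality gives $\mathbb E\xi\ge\theta/24$. By the Cauchy–Schwarz inequality, the last display is at most

$$1-\frac\theta{72}+\sqrt6\,e^{-D/32}\,\theta.$$

This is at most 1 for large $D$. □
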